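# A Direct Proof and a Correction of the Oracle Property for Divide-and-Conquer in the Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adaptive LASSO; Divide-and-conquer; Kaplan–Meier integral; Oracle property; Supermartingale.

*MSC 2010:* Primary 62N02; secondary 62N01

**Abstract:** Su, Yin, Zhang, & Zhao (2023) state that their divide-and-conquer estimator for the accelerated failure time model has the oracle property with $K=O(n^\alpha)$ subsets, for any $0\le\alpha<1$. We show that this is false for every $\alpha>0$, and give a short, self-contained proof of a corrected theorem. Under their assumptions, with a finite limiting covariance, the oracle property holds for bounded $K$. For any $\alpha<1$, it holds provided the bias of a subset estimator is $o(n^{-1/2})$. Under additional moment conditions we find the sharp growth rate of $K$ that guarantees this. One supermartingale replaces the limit theory of Kaplan–Meier integrals on which the original argument depends.

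## 1. INTRODUCTION

Survival datasets that are too large for one machine are often analyzed by divide-and-conquer (DAC). For the accelerated failure time (AFT) model, Su et al. (2023) average Kaplan–Meier weighted least squares fits over $K$ subsets and then apply one adaptive LASSO step. Their Theorems 1 and 2 assert root-$n$ consistency and the oracle property whenever $K=O(n^\alpha)$, $0\le\alpha<1$. The hard part of their proof is delegated to the strong law and central limit theorem of Stute (1993, 1996). They also use an empirical process lemma and the argmax theorem.

Other routes to Stute's central limit theorem are known. Akritas (2000) gave a martingale proof without covariates. The closest to ours uses the censoring martingale (Robins & Rotnitzky, 1992; Bang & Tsiatis, 2000). In the version of Goldberg (2019, Theorem 1), it requires a bounded failure time with positive probability of remaining at risk at the endpoint, and gives a remainder that is small in probability. To add up a growing number of remainders, we need a bound in mean square. Bias also matters, because averaging does not reduce it (Zhang et al., 2013; Rosenblatt & Nadler, 2016), and Kaplan–Meier integrals can have slowly decaying bias (Stute, 1994).

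Our proof has three steps: (i) rescale time so that censoring is exponential, and bound the second moment of the weights by a supermartingale; (ii) read the redistribution algorithm of Efron (1967) as a stochastic integral, which gives a mean square linearization on the whole support; (iii) average, and apply the first-order conditions of the penalized problem. We have not seen the supermartingale in (i) or the bound in (ii) elsewhere. The penalized step is a short form of the arguments of Zou (2006) and Wang & Leng (2007). Beyond elementary inequalities, we use only basic counting process martingales, Hoeffding's inequality and the classical central limit theorem.

We do not prove the statement of Su et al. in its full generality, because it is false: for each $0<\alpha<1$, root-$n$ consistency fails in a model satisfying all their assumptions. Our main theorems cover all $\alpha<1$ and include the bias term that their statement omits.

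Section 2 defines the estimator and Section 3 states the corrected results. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODS

### 2.1. The AFT model and the Kaplan–Meier weights

The log failure time is $T=X^\top\beta_0+\epsilon$, where $X=(1,X_1,\ldots,X_p)^\top$ and $p$ is fixed. The log censoring time $C$ has distribution function $G$, and $g(t)=P(C\ge t)$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ has distribution function $H$ and $\delta=I(T\le C)$.

Order a sample of size $m$ by $Y$, placing failures before censorings at ties. After telescoping, its Kaplan–Meier weights take the inverse probability form (cf. Satten & Datta, 2001)

$$
w_i=\frac{\delta_{(i)}}{m-i+1}\prod_{j<i}\Big(\frac{m-j}{m-j+1}\Big)^{\delta_{(j)}}
=\frac{\delta_{(i)}}{m}\prod_{j<i}\Big(1+\frac1{m-j}\Big)^{1-\delta_{(j)}}. \tag{1}
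$$

For $\varphi=\varphi(X,T)$, the Kaplan–Meier integral is $S_m(\varphi)=\sum_i w_i\varphi_{(i)}$. Only uncensored subjects contribute to it.

### 2.2. The DAC estimator

Split the subjects, independently of the data, into $K$ subsets $\mathcal I_k$ of size $m=n/K$. On the $k$th subset compute $\widehat\Sigma_{\mathcal I_k}=S_m(XX^\top)$ and $\widetilde\beta_{\mathcal I_k}=\widehat\Sigma_{\mathcal I_k}^{-1}S_m(XT)$, defined arbitrarily if the matrix is singular. Let $\widehat\Sigma_{\rm DAC}$ and $\widetilde\beta_{\rm DAC}$ be the averages over $k$. The estimator $\widehat\beta_{\rm DAC}$ of Su et al. minimizes

$$
Q(\beta)=(\beta-\widetilde\beta_{\rm DAC})^\top\widehat\Sigma_{\rm DAC}(\beta-\widetilde\beta_{\rm DAC})+\lambda\sum_{j=0}^p\frac{|\beta_j|}{|\widetilde\beta_{{\rm DAC},j}|},
$$

where $\lambda>0$. A zero denominator forces $\beta_j=0$, with $0/0=0$.

## 3. THEORETICAL PROPERTIES

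Put $\zeta=X\epsilon$, and let $\tau_T$ and $\tau_C$ be the upper endpoints of $T$ and $C$. Throughout, $K=O(n^\alpha)$ for some $0\le\alpha<1$. We use the following conditions.

- (A1) $E(\epsilon\mid X)=0$.
- (A2) $T$ is independent of $C$, and $P(\delta=1\mid X,T)=P(\delta=1\mid T)$.
- (A3) $\Sigma_0=E(XX^\top)$ exists and is positive definite.
- (A4) Either $\tau_T<\tau_C$ or $\tau_T=\tau_C=\infty$.
- (A5′) $E\{\|\zeta\|^2/g(T)\}<\infty$.

Let $W\sim N(0,\Sigma_W)$, where, integrating over $\{t:P(T>t)>0\}$,

$$
\Sigma_W={\rm Var}(\zeta)+\int P(T>t)\,{\rm Var}(\zeta\mid T>t)\,d\Big\{\frac1{1-G(t)}\Big\}. \tag{2}
$$

For continuous $G$ this is the covariance of Su et al., as we check in the Appendix. If $G$ has atoms, their function $\gamma_0$ need not equal $1/g$, and (2) is the expression to use.

Conditions (A1)–(A4) are theirs. Their (A5) requires $E(\delta\|\zeta\|^2)<\infty$ and $E\{\|\zeta\|D(T)^{1/2}\}<\infty$, where $D(y)=\int_{t<y}[\{1-H(t)\}\{1-G(t)\}]^{-1}dG(t)$. Together with finiteness of $\Sigma_W$, which the oracle property presupposes, this implies (A5′). Indeed, Fubini's theorem and Minkowski's inequality give

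$$
E\frac{\|\zeta\|^2}{g(T)}-{\rm tr}\,\Sigma_W
=\int\frac{\|E\{\zeta I(T>t)\}\|^2}{P(T>t)}\,d\Big\{\frac1{1-G(t)}\Big\}
\le\big[E\{\|\zeta\|D(T)^{1/2}\}\big]^2 .
$$

Let $\mathcal E_k$ be the event that the smallest eigenvalue of $\widehat\Sigma_{\mathcal I_k}$ is at least $c_0$. The constant $c_0>0$ is fixed in the Appendix so that $P(\mathcal E_k^c)$ is exponentially small in $m$. Define the subset bias by

$$
B_m=E\{(\widetilde\beta_{\mathcal I_1}-\beta_0)I(\mathcal E_1)\}.
$$

**Theorem 1.** *Under (A1)–(A4) and (A5′), we have $\sqrt m\,B_m\to0$, $\widehat\Sigma_{\rm DAC}\xrightarrow{P}\Sigma_0$ and*

$$
\sqrt n(\widetilde\beta_{\rm DAC}-\beta_0-B_m)\xrightarrow{d}\Sigma_0^{-1}W .
$$

Suppose that $\beta_{0j}\ne0$ exactly for $0\le j\le d_0$. The subscript $a$ selects these coordinates and $b$ the others. Let $\Sigma_{11}$ be the $(a,a)$ block of $\Sigma_0$.

**Theorem 2.** *Assume (A1)–(A4), (A5′), $\sqrt n\lambda\to0$ and $\sqrt nB_m\to v\in\mathbb R^{p+1}$. Then $\widehat\beta_{\rm DAC}-\beta_0=O_P(n^{-1/2})$. If also $n\lambda\to\infty$, then*

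*(i) $P(\widehat\beta_{{\rm DAC},b}=0)\to1$;*

*(ii) $\sqrt n(\widehat\beta_{{\rm DAC},a}-\beta_{0,a})\xrightarrow{d}\Sigma_{11}^{-1}(W+\Sigma_0v)_a$.*

The case $v=0$ is the oracle property. By Theorem 1, the bias condition holds automatically with $v=0$ when $K$ is bounded. Higher moments allow $K$ to grow. For $2\le r<\infty$, put $\alpha_r=(r-2)/(2r-2)$.

**Theorem 3.** *Assume (A1)–(A4), $E\{\|X\|^4/g(T)\}<\infty$, and $\delta\zeta/g(T)\in L^r$ for some $2\le r\le\infty$. Suppose that $K=O(n^{\alpha_r})$ if $r<\infty$, and $K=o(n^{1/2})$ if $r=\infty$. Then $\sqrt nB_m\to0$. Hence the oracle property holds when $\sqrt n\lambda\to0$ and $n\lambda\to\infty$.*

## 4. COUNTEREXAMPLES

Let $X=(1,Z)^\top$, where $Z=\pm1$ with equal probabilities and $Z,T,C$ are independent. Then $\beta_0=(ET,0)^\top$ and $\Sigma_0$ is the identity. Consider two models.

- **Model 1.** $T$ is uniform on $\{1,3\}$, and $C$ is uniform on $(1,5)$.
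- **Model 2.** $T$ is exponential with rate $\nu>1$, and $C$ is exponential with rate $1$.

Both satisfy (A1)–(A4), (A5′) and $E\{\|X\|^4/g(T)\}<\infty$. They also satisfy the original (A5), since $D(T)$ is bounded in Model 1 and $D(T)\le e^{(\nu+1)T}$ in Model 2. The variable $\delta\zeta/g(T)$ is bounded in Model 1, and lies in $L^r$ for $r<\nu+1$ in Model 2.

**Theorem 4.** *Let $\sqrt n\lambda\to0$ and $n\lambda\to\infty$, and put $\Delta_n=\sqrt n(\widehat\beta_{{\rm DAC},0}-\beta_{00})$.*

*(i) In Model 1 with $K=\sqrt n$, we have $\Delta_n\xrightarrow{d}N(-1/2,1)$. If $K\asymp n^\alpha$ with $1/2<\alpha<1$, then $\Delta_n\xrightarrow{P}-\infty$.*

*(ii) In Model 2 with $K\asymp n^\alpha$, $\alpha<1$ and $(1-\alpha)\nu/(\nu+1)<1/2$, we have $\Delta_n\xrightarrow{P}-\infty$.*

If $\alpha_r<\alpha<1$, then (ii) applies with $\nu$ slightly larger than $r-1$. Together with (i), this shows that no exponent in Theorem 3 can be increased. Taking $r=2$ refutes Theorems 1 and 2(ii) of Su et al. for every $0<\alpha<1$.

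## 5. CONCLUDING REMARKS

The examples locate two gaps in Lemma A.2 of Su et al. That proof takes $ES_m(\zeta)$ to be $o(n^{-1/2})$, which can fail in Model 2. It also replaces $\widehat\Sigma_{\mathcal I_k}^{-1}$ by $\Sigma_0^{-1}$ in a sum of growing length. In Model 1 this shifts the normalized sum by a term of order $K/\sqrt n$.

The restriction on $K$ disappears if the estimator is changed. Compute the weights once from all the pairs $(Y,\delta)$, as Ciuperca (2025) does for a different aggregation rule, and let each subset return its weighted sums of $XX^\top$ and $XY$. Adding these reproduces the estimator with $K=1$, to which Theorem 2 applies with $v=0$. The cost is one global sort.

## BIBLIOGRAPHY

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli* **6**, 1109–1120.

Bang, H. & Tsiatis, A. A. (2000). Estimating medical costs with censored data. *Biometrika* **87**, 329–343.

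Ciuperca, G. (2025). Right-censored models on massive data. arXiv:2502.00178.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* **4**, 831–853.

Fleming, T. R. & Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley, New York.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

Mauro, D. (1985). A combinatoric approach to the Kaplan–Meier estimator. *Annals of Statistics* **13**, 142–149.

Robins, J. M. & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser, Boston.

Rosenblatt, J. D. & Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* **5**, 379–404.

Satten, G. A. & Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician* **55**, 207–210.

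Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis* **45**, 89–103.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scandinavian Journal of Statistics* **21**, 475–484.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scandinavian Journal of Statistics* **23**, 461–471.

Su, W., Yin, G., Zhang, J., & Zhao, X. (2023). Divide and conquer for accelerated failure time model with massive time-to-event data. *Canadian Journal of Statistics* **51**. (Statements and numbering refer to the authors' manuscript.)

Wang, H. & Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* **102**, 1039–1048.

Zhang, Y., Duchi, J. C., & Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* **14**, 3321–3363.

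Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

## APPENDIX

We first reduce to exponential censoring. The estimators use only $(Y,\delta,\delta X)$. By (A2), its law is unchanged if $C$ is taken independent of $(X,T)$. Write $C=G^{-1}(1-e^{-C'})$ with $C'$ standard exponential, and put $T'=-\log g(T)$, which is finite by (A4). Almost surely, $T_i\le C_j$ if and only if $T_i'\le C_j'$, for all $i,j$. By (1), the weight of a failure depends only on the ranks of the censorings preceding it, so the weights are unchanged.

We now drop the primes. Thus $C$ is standard exponential, $0\le T<\infty$ and $g(T)=e^{-T}$. Quantities such as $X$, $\zeta$ and $\varphi$ keep their original values, as marks attached to the subjects. Almost surely, no censoring is tied with another observation.

Consider one subset, of size $m\ge2$. Reveal all failure times and marks at time zero, and reveal censorings as they occur. Put

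$$
N_i(s)=I(Y_i\le s,\ \delta_i=0),\qquad M_i(s)=N_i(s)-\min(s,Y_i).
$$

The $M_i$ are orthogonal martingales. For predictable $f_i$, the sum $\sum_i\int f_i\,dM_i$ has mean zero given time zero, and second moment $\sum_iE\int f_i^2I(Y_i\ge s)\,ds$, whenever the latter is finite (Fleming & Harrington, 1991, Chapter 2). Integrals without limits run over $(0,\infty)$. Define

$$
R_i(s)=\sum_{j\ne i}I(Y_j\ge s),\qquad
A_i(s)=\prod_{j\ne i:\ \delta_j=0,\ Y_j<s}\Big\{1+\frac1{R_i(Y_j)}\Big\}.
$$

These processes are independent of subject $i$, whose weight in (1) is $\delta_iA_i(Y_i)/m$. Finally, put

$$
R=R_1,\quad \sigma=\max_{j\ge2}Y_j,\quad U(s)=A_1(s)e^{-\min(s,\sigma)},\quad h(s)=P(Y\ge s),\quad \rho(s)=E\frac1{R(s)+1}.
$$

Since $R(s)$ is binomial with parameters $m-1$ and $h(s)$, we have $\rho(s)\le\min[1,1/\{mh(s)\}]$.

**Lemma A.1.** *For $0\le s\le\infty$, we have $EU(s)=1$, $EU(s)^2\le2$ and $E\{U(s)-1\}^2\le6\rho(s)$.*

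*Proof.* Let $V=U^2(R+1)/(R+2)$. Both $U$ and $V$ are bounded, as $A_1\le m$, so we may argue with right-continuous versions and then take left limits.

While $R>0$, the processes $U$ and $V$ decay exponentially at rates $1$ and $2$. Censorings among subjects $2,\ldots,m$ occur at rate $R$. Each multiplies $U$ by $1+1/R$ and $V$ by

$$
\Big(\frac{R+1}R\Big)^2\cdot\frac R{R+1}\cdot\frac{R+2}{R+1}=1+\frac2R,
$$

where $R$ is the value before the jump. In both cases the expected jumps cancel the decay. Failures leave $U$ unchanged and decrease $V$, and both processes are constant once $R=0$. So $U$ is a martingale and $V$ a supermartingale, whence $EU=1$ and $EV\le1$.

With $\kappa=1+1/(R+1)\in[1,2]$ we have $V=U^2/\kappa$. Hence $EU^2\le2$, and

$$
\tfrac12E(U-\kappa)^2\le E\frac{(U-\kappa)^2}{\kappa}=EV-2+E\kappa\le\rho .
$$

Therefore $E(U-1)^2\le2E(U-\kappa)^2+2E(\kappa-1)^2\le6\rho$. ■

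For a mark with $E(\varphi^2e^T)<\infty$, let $\mu(s)=E(\varphi\mid T\ge s)$, taken as zero when $P(T\ge s)=0$. Define

$$
\psi_i=\varphi_i-\int e^s\{\varphi_i-\mu(s)\}\,dM_i(s),\qquad \bar\psi=\frac1m\sum_{i=1}^m\psi_i .
$$

Vector and matrix marks are treated entrywise. The $\psi_i$ are i.i.d., with mean $E\varphi$ and covariance

$$
{\rm Var}(\varphi)+\int e^sP(T\ge s)\,{\rm Var}(\varphi\mid T\ge s)\,ds. \tag{3}
$$

For $\varphi=\zeta$, the substitution $t=G^{-1}(1-e^{-s})$ turns (3) into (2). Evaluating the stochastic integral gives

$$
\psi=\delta e^Y\zeta+(1-\delta)e^Y\mu(Y)-\int_0^Ye^s\mu(s)\,ds .
$$

For continuous $G$ this is, term by term, the variable $\delta\gamma_0\zeta+(1-\delta)\gamma_1-\gamma_2$ whose covariance appears in Su et al.

**Lemma A.2.** *(i) If $E(\varphi^2e^T)<\infty$, then as $m\to\infty$,*

$$
mE\{S_m(\varphi)-\bar\psi\}^2\le46\int e^sE\{\varphi^2I(T\ge s)\}\rho(s)\,ds\longrightarrow0 .
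$$

*(ii) If $E|\varphi|<\infty$, then $E|S_m(\varphi)-E\varphi|\to0$.*

*Proof.* (i) Give every subject mass one. When a subject is censored, share its mass equally among the others at risk, or discard it if there are none. A subject $i$ at risk at time $s$ then has mass $A_i(s)$, so the final mass-weighted sum of the marks is $mS_m(\varphi)$. Let $\bar\varphi_i(s)$ be the average mark of the other subjects at risk. Adding up the changes gives

$$
mS_m(\varphi)=\sum_i\varphi_i-\sum_i\int A_i(\varphi_i-\bar\varphi_i)I(R_i>0)\,dN_i-L, \tag{4}
$$

where $L=\sum_i\int A_i\varphi_iI(R_i=0)\,dN_i$ accounts for the discarded mass. On a risk set with at least two members, the $A_i$ are equal and the differences $\varphi_i-\bar\varphi_i$ sum to zero. We may therefore replace $dN_i$ by $dM_i$ in the middle term of (4). Thus

$$
m\{S_m(\varphi)-\bar\psi\}=-\sum_i\int e^sf_i\,dM_i-L,
$$

where

$$
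f_1=\{UI(R>0)-1\}(\varphi_1-\mu)-UI(R>0)(\bar\varphi_1-\mu)
$$

and the other $f_i$ are defined symmetrically.

Fix $s$, and condition on the risk set at $s$ and on $(Y_j,\delta_j)$ for the subjects outside it. This determines $U(s)$ and $R(s)$. The marks in the risk set remain i.i.d., with mean $\mu(s)$ and second moment $q(s)=E(\varphi^2\mid T\ge s)$. Hence

$$
E\{f_1^2I(Y_1\ge s)\}\le hq\,E\{(U-1)^2+I(R=0)+U^2I(R>0)/R\}.
$$

At most one term of $L$ is nonzero, and $A_1\le e^sU$, so

$$
EL^2\le m\int e^{2s}hq\,E\{U^2I(R=0)\}\,ds .
$$

The second moment formula for the $M_i$ now yields

$$
mE\{S_m(\varphi)-\bar\psi\}^2\le2\int e^{2s}hq\,E\Big\{(U-1)^2+I(R=0)+\frac{U^2}{\max(R,1)}\Big\}\,ds .
$$

The expression in braces is at most $3(U-1)^2+5/(R+1)$, whose mean is at most $23\rho$ by Lemma A.1. Also $e^{2s}hq=e^sE\{\varphi^2I(T\ge s)\}$, which proves the inequality. This last function has integral at most $E(\varphi^2e^T)$, and $\rho(s)\to0$ wherever it is nonzero. Dominated convergence gives the limit.

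(ii) Since $EA_1(s)\le e^s$, we have $ES_m(|\varphi|)=E\{\delta_1|\varphi_1|A_1(T_1)\}\le E|\varphi|$, an inequality going back to Mauro (1985). Part (i) applies to $\varphi^{(\ell)}=\varphi I(|\varphi|+T\le\ell)$. Hence $\limsup_mE|S_m(\varphi)-E\varphi|\le2E|\varphi-\varphi^{(\ell)}|$, which tends to zero as $\ell\to\infty$. ■

*Proof of Theorem 1.* Lemma A.2(ii) gives $E\|\widehat\Sigma_{\rm DAC}-\Sigma_0\|\le E\|\widehat\Sigma_{\mathcal I_1}-\Sigma_0\|\to0$.

By (A3) and $g(T)>0$, we can fix $\ell$ such that $E\{\delta XX^\top I(\|X\|\le\ell)\}$ is positive definite. Let $2c_0$ be its smallest eigenvalue. By (1), $\widehat\Sigma_{\mathcal I_k}$ dominates $m^{-1}\sum_{i\in\mathcal I_k}\delta_iX_iX_i^\top I(\|X_i\|\le\ell)$. Hoeffding's inequality, applied entrywise, gives $P(\mathcal E_k^c)=O(e^{-cm})$ for some $c>0$. Since $\alpha<1$, all $K$ events $\mathcal E_k$ hold with probability tending to one.

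On the $k$th subset, take $\varphi=\zeta$ and write $\bar\psi_k$ for $\bar\psi$. Put $\Gamma_k=I(\mathcal E_k)\widehat\Sigma_{\mathcal I_k}^{-1}$. Then

$$
\xi_k:=(\widetilde\beta_{\mathcal I_k}-\beta_0)I(\mathcal E_k)=\Gamma_kS_m(\zeta)=\Sigma_0^{-1}\bar\psi_k+e_k,
$$

where $e_k=\Gamma_k\{S_m(\zeta)-\bar\psi_k\}+(\Gamma_k-\Sigma_0^{-1})\bar\psi_k$. The matrix $\Gamma_1$ is bounded and converges in probability to $\Sigma_0^{-1}$. By (A1), $E\psi_i=0$. The variables $m\|\bar\psi_1\|^2$ are uniformly integrable, because they converge in law to $\|W\|^2$ and all have mean $E\|W\|^2$. With Lemma A.2(i), this gives

$$
mE\|e_1\|^2\to0 . \tag{5}
$$

In particular, $B_m=Ee_1=o(m^{-1/2})$. On $\bigcap_k\mathcal E_k$,

$$
\sqrt n(\widetilde\beta_{\rm DAC}-\beta_0-B_m)=\Sigma_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i+\frac{\sqrt n}K\sum_{k=1}^K(e_k-Ee_k).
$$

By independence, the last term has second moment at most $mE\|e_1\|^2\to0$. The classical central limit theorem applies to the first. ■

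*Proof of Theorem 2.* Drop the subscript DAC and put $u=\widehat\beta-\widetilde\beta$. Comparing $Q$ at $\widehat\beta$ and at $(\widetilde\beta_a,0)$ gives

$$
u^\top\widehat\Sigma u\le\|\widehat\Sigma\|\,\|\widetilde\beta_b\|^2+\lambda\sum_{j\le d_0}\frac{|u_j|}{|\widetilde\beta_j|}.
$$

By Theorem 1, $\widehat\Sigma$ and $\widetilde\beta$ are consistent. So, with no condition on $B_m$,

$$
\|u\|=O_P(1)\,(\|\widetilde\beta_b\|+\lambda). \tag{6}
$$

When $\sqrt nB_m\to v$, Theorem 1 and (6) show that both $\widetilde\beta-\beta_0$ and $u$ are $O_P(n^{-1/2})$. This proves root-$n$ consistency.

Whenever $\widehat\beta_j\ne0$, the first-order condition gives

$$
2|\widetilde\beta_j|\,|(\widehat\Sigma u)_j|=\lambda. \tag{7}
$$

For $j>d_0$ the left side is $O_P(1/n)$, while $n\lambda\to\infty$. This proves (i). For $j\le d_0$, Equation (7) holds with probability tending to one, so $(\widehat\Sigma u)_a=O_P(\lambda)$. On the event $\widehat\beta_b=0$, this reads

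$$
\widehat\Sigma_{11}(\widehat\beta_a-\beta_{0,a})=\{\widehat\Sigma(\widetilde\beta-\beta_0)\}_a+O_P(\lambda).
$$

Multiplying by $\sqrt n$ and applying Theorem 1 proves (ii). ■

The remaining results concern only the size of the bias.

**Lemma A.3.** *Assume (A1)–(A4), (A5′) and $E\{\|X\|^4/g(T)\}<\infty$. Let $\psi$ and $\Psi$ denote $\psi_1$ for the marks $\zeta$ and $XX^\top$, and put $z(s)=E\{\zeta I(T\ge s)\}$. Then*

$$
\Sigma_0B_m=-J_m-\frac1mE(\Psi\Sigma_0^{-1}\psi)+o(1/m),\qquad
J_m=E\Big\{U(\infty)\int e^{-t}z(\sigma+t)\,dt\Big\}.
$$

*Proof.* Since $\widehat\Sigma_{\mathcal I_1}\xi_1=S_m(\zeta)I(\mathcal E_1)$,

$$
\Sigma_0B_m=ES_m(\zeta)-E\{S_m(\zeta)I(\mathcal E_1^c)\}-E\{(\widehat\Sigma_{\mathcal I_1}-\Sigma_0)\xi_1\}.
$$

By (4), the first term is $-EL/m=-E\int_\sigma^\infty A_1(s)e^{-s}z(s)\,ds$. This equals $-J_m$, because $A_1(s)=e^\sigma U(\infty)$ for $s>\sigma$. The second term is exponentially small by the Cauchy–Schwarz inequality. By Lemma A.2(i) and (5), the two factors in the third term are within $o(m^{-1/2})$ in $L^2$ of the centred averages $\bar\Psi-\Sigma_0$ and $\Sigma_0^{-1}\bar\psi$. The product of these averages has mean $m^{-1}E(\Psi\Sigma_0^{-1}\psi)$. ■

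*Proof of Theorem 3.* Condition (A5′) holds because $r\ge2$. Put $\theta=1-1/r$. Since $z(s)=E\{\delta e^T\zeta I(Y\ge s)\}$, Hölder's inequality gives $\|z(s)\|\le\eta(h(s))h(s)^\theta$, where

$$
\eta(x)=\sup\{\|\delta e^T\zeta I(\mathcal A)\|_{L^r}:P(\mathcal A)\le x\}.
$$

The function $\eta$ is bounded and nondecreasing, and $\eta(0+)=0$ if $r<\infty$.

Let $\Pi=h(\sigma+)=\min_{j\ge2}h(Y_j+)$. Then $P(\Pi>x)\le(1-x)^{m-1}$ for $0\le x\le1$, so every moment of $m\Pi$ is bounded in $m$. As $h(\sigma+t)\le\Pi$ for $t>0$, Lemma A.1 gives

$$
\|J_m\|\le\sqrt2\,\|\eta(\Pi)\Pi^\theta\|_{L^2}.
$$

By Lemma A.3, $B_m=o(m^{-\theta})$ if $r<\infty$, and $B_m=O(1/m)$ if $r=\infty$. The result follows from $(1-\alpha_r)\theta=1/2$ and $\sqrt n/m=K/\sqrt n$. ■

*Proof of Theorem 4.* By the symmetry $Z\mapsto-Z$, the slope coordinate of $B_m$ is zero. Thus $\widetilde\beta_b=O_P(n^{-1/2})$ by Theorem 1, and (6) gives

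$$
\Delta_n=\sqrt nB_{m,0}+O_P(1). \tag{8}
$$

(i) On the exponential time scale, $T=0$ when $\epsilon=-1$, and $T=\log2$ when $\epsilon=1$. We have $z(s)=0$ for $s>\log2$, and $P(\sigma<\log2)=(3/4)^{m-1}$. So $J_m$ is exponentially small.

The constant mark $1$ has $\psi_i=1$. Hence, by (3), the intercept coordinate of $E(\Psi\psi)$ is

$$
{\rm Cov}(Z,Z\epsilon)+\frac12\int_0^{\log2}e^s\,{\rm Cov}(Z,Z\epsilon\mid\epsilon=1)\,ds=\frac12 .
$$

Lemma A.3 gives $\sqrt nB_{m,0}\sim-K/(2\sqrt n)$. Formula (3) also shows that the intercept coordinate of $W$ has variance one. The first assertion is now Theorem 2 with $v=(-1/2,0)^\top$, and the second follows from (8).

(ii) No change of time scale is needed. The intercept coordinate of $z(s)$ is $se^{-\nu s}$, so

$$
J_{m,0}\ge(\nu+1)^{-2}E\{U(\infty)e^{-\nu\sigma}\}.
$$

Let $t_m=\log(8m)/(\nu+1)$. Then $P(\sigma>t_m)\le me^{-(\nu+1)t_m}=1/8$. Lemma A.1 and the Cauchy–Schwarz inequality give $E\{U(\infty)I(\sigma\le t_m)\}\ge1-\sqrt{2/8}=1/2$. By Lemma A.3,

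$$
B_{m,0}\le-\frac{(8m)^{-\nu/(\nu+1)}}{2(\nu+1)^2}+O(1/m).
$$

Since $m\asymp n^{1-\alpha}$ and $(1-\alpha)\nu/(\nu+1)<1/2$, we obtain $\sqrt nB_{m,0}\to-\infty$. Equation (8) completes the proof. ■
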